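\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}

\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Error Bounds for Spike-Triggered Synaptic Classification:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Santis (2026) states exponential error bounds for a classifier that labels a synapse of a Galves--L\"ocherbach network from two spike trains. As printed, the theorem is false. We give a three-neuron network satisfying its hypotheses in which an absent synapse is almost surely declared inhibitory for all large samples.

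We prove a corrected theorem by two Poisson counts and one supermartingale. It covers the same classifier on every network of the model, with a window that depends on the minimal firing rate. The example shows that the order of this dependence is optimal. The printed constants are recovered when the firing rates vary by at most a factor of three, when the pair has no common input, and on every network if one sampling window is shortened.
\end{abstract}

\section{Introduction}

In the Galves--L\"ocherbach model \cite{GL,HL}, a neuron forgets its past whenever it fires. De Santis, Galves, Nappo and Piccioni \cite{DGNP} used this reset to decide, from the spike trains of $i$ and $j$ alone, whether $j$ excites $i$, inhibits it, or does neither. Their estimator uses a fixed time grid, as does its recent extension to leakage and delayed inhibition \cite{DGNPP}. In both works the admissible window shrinks with the minimal firing rate $\alpha$.

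De Santis \cite{DS} instead opens the windows at spike times. The main result there, Theorem~2, bounds the three misclassification probabilities for every window
\[
\Delta<\Delta_{max}:=\frac{\delta}{(6d+1)\beta^2},
\]
where $\beta$ bounds the rates, $d$ bounds the in-degrees and $\delta$ is the minimal synaptic effect. Neither this range nor the bounds involve $\alpha$.

\emph{That statement is false in this generality, so what we prove is a corrected version.} The proof of \cite[Lemma~2]{DS} drops the conditioning on the spike of $j$ when it estimates the probability that the other inputs of $i$ are silent. But a spike of $j$ can be strong evidence that a common input has just fired. This source of spurious connections is classical \cite{MSPL}, and Theorem~\ref{thm:counter} shows that it can make the classifier inconsistent.

The corrected result, Theorem~\ref{thm:main}, makes no new assumption on the network. It has the same three bounds, with one constant in the safety margin replaced and the range of windows adjusted to match. Corollary~\ref{cor} gives conditions under which the original constant and range can be kept.

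The proof is simpler than the argument of \cite{DS} in two ways. First, a single count of pairs of Poisson points treats the baseline and all three synaptic types. It replaces six exponential estimates and their Taylor expansions. A second count supplies the missing conditioning step. Second, one supermartingale gives both rate functions directly. It replaces the domination by geometric variables, Cram\'er's theorem and the monotonicity analysis of the geometric rate function.

The tools are not new. The Poisson construction is the one used in \cite[Section~3]{DGNP}, and our Lemma~\ref{lem:cond} adapts the comparison of the rates $\alpha$ and $\beta$ in \cite[Lemma~1]{DGNP}. The supermartingale method is Freedman's \cite{F}. For independent trials, Lemma~\ref{lem:conc} is contained in Janson \cite[Theorems~2.1 and~3.1]{J}. The final splitting of the margin follows \cite{DS}.

Sections~\ref{sec:model} and~\ref{sec:scheme} define the model and the classifier. Section~\ref{sec:bias} bounds the bias and Section~\ref{sec:cons} completes the proof. Section~\ref{sec:counter} gives the counterexample, and Section~\ref{sec:end} concludes.

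\section{The Model and Its Poisson Construction}\label{sec:model}

Let $I$ be a finite set of neurons with real weights $w^{\ell\to i}$, where $w^{i\to i}=0$. The potential $u_i$ is right-continuous and piecewise constant. It increases by $w^{\ell\to i}$ at each spike of $\ell\ne i$ and is set to $0$ at each spike of $i$. Neuron $i$ fires with intensity $\phi_i(u_i(t-))$. The initial potentials are arbitrary. Put $\V^i=\{\ell:w^{\ell\to i}\neq0\}$, and split it into $\V^i_+$ and $\V^i_-$ by the sign of the weight. The hypotheses are those of \cite{DS}.

\begin{assumption}\label{ass}
There are known constants $\alpha,\delta\in(0,\beta]$ and $d\ge1$ such that, for every $i$, the function $\phi_i:\mathbb R\to[\alpha,\beta]$ is non-decreasing, $|\V^i|\le d$, and $|\phi_i(w^{\ell\to i})-\phi_i(0)|\ge\delta$ for all $\ell\in\V^i$.
\end{assumption}

Give each neuron $\ell$ an independent Poisson process of unit intensity on $\mathbb R_+\times[0,\beta]$. Call a point $(t,z)$ a \emph{candidate} of $\ell$ at time $t$ with \emph{mark} $z$. It is accepted as a spike exactly when $z\le\phi_\ell(u_\ell(t-))$. In particular, marks at most $\alpha$ are always accepted. Let $\F_t$ be generated by the initial potentials and the candidates up to time $t$. After a finite stopping time $T$, the candidates again form independent Poisson processes, independent of $\F_T$.

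\section{The Sampling Scheme and the Classifier}\label{sec:scheme}

Fix neurons $i\ne j$ and window lengths $0<\Delta'\le\Delta$. \emph{The scheme of \cite{DS} is the case $\Delta'=\Delta$.} It consists of two sequences of trials.

\begin{itemize}
\item The $k$th \textbf{baseline trial} starts at a spike $\tau_k$ of $i$. The event $\cB_k$ is that $i$ fires in $(\tau_k,\tau_k+\Delta]$.
\item The $k$th \textbf{interaction trial} starts at a spike $\sigma_k$ of $i$. With $T_k$ the first spike of $j$ after $\sigma_k$, set
\[
\cC_k=\{T_k\le\sigma_k+\Delta'\},\qquad
\cD_k=\cC_k\cap\{i\text{ fires in }(T_k,T_k+\Delta]\}.
\]
\end{itemize}
A successful trial ends at the spike that realizes $\cB_k$ or $\cD_k$. An unsuccessful one ends when its last window closes. Each sequence begins at the first spike of $i$, and its next trial starts at the first spike of $i$ strictly after the end of the current one. Thus $\cB_k\in\F_{\tau_{k+1}}$ and $\cC_k,\cD_k\in\F_{\sigma_{k+1}}$.

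Given $n_0,n_1\ge1$, let $M_0$ be the index at which $\cB_k$ occurs for the $n_0$th time, and $M_1$ the index at which $\cD_k$ occurs for the $n_1$th time. Both are almost surely finite, since each trial succeeds with conditional probability at least $(1-e^{-\alpha\Delta'})(1-e^{-\alpha\Delta})$. Define
\[
\hat\Phi_0=\frac{n_0}{M_0},\qquad
\hat\Phi_1=\frac{n_1}{\sum_{k\le M_1}\one_{\cC_k}},\qquad
\hat{\mathcal G}=\frac{\hat\Phi_1-\hat\Phi_0}{\delta\Delta}.
\]
The classifier $\hat S$ equals $1$ if $\hat{\mathcal G}>1/2$, equals $-1$ if $\hat{\mathcal G}<-1/2$, and equals $0$ otherwise.

\section{Probabilistic Bounds}\label{sec:bias}

Write $f(\lambda)=1-e^{-\lambda\Delta}$. We first compare neuron $i$, over one window, with a neuron of constant rate $\lambda$.

\begin{lemma}[One Window]\label{lem:window}
Let $T$ be a finite stopping time, $A\in\F_T$, $U\subseteq I\setminus\{i\}$ and $\lambda\in[\alpha,\beta]$. Put
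\[
q=\mP\big(i\text{ fires in }(T,T+\Delta]\mid\F_T\big),\qquad
\varepsilon=\one_{A^c}+\tfrac12|U|\beta\Delta .
\]
\begin{enumerate}
\item[(a)] If, on $A$, the intensity of $i$ is at least $\lambda$ from $T$ until the next spike in $U\cup\{i\}$, then $q\ge f(\lambda)-\varepsilon(\lambda-\alpha)\Delta$.
\item[(b)] If, on $A$, it is at most $\lambda$ over that period, then $q\le f(\lambda)+\varepsilon(\beta-\lambda)\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\F_T$. The event $E$ that the window contains a candidate of $i$ with mark at most $\lambda$ has probability $f(\lambda)$.

(a) If $E$ occurs and $i$ does not fire, this candidate was rejected. Its mark therefore lies in $(\alpha,\lambda]$ and, on $A$, a candidate of $U$ precedes it in the window. The expected number of candidates of $i$ with such a mark is $(\lambda-\alpha)\Delta$. The expected number of such ordered pairs is $|U|\beta(\lambda-\alpha)\Delta^2/2$. Use the first count on $A^c$ and the second on $A$.

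(b) If $i$ fires and $E$ fails, the first spike of $i$ has its mark in $(\lambda,\beta]$ and, on $A$, a candidate of $U$ precedes it in the window. Count in the same way.
\end{proof}

Let $W=\V^i\setminus\{j\}$. Say that the pair has \emph{no common input} if no directed path of synapses leads from $W$ to $j$. Define
\begin{equation}\label{eq:b}
\kappa=\begin{cases}1&\text{if the pair has no common input},\\[2pt]
\max\Big\{1,\dfrac{\beta\Delta'}{2\alpha\Delta}\Big\}&\text{otherwise},\end{cases}
\qquad
b=\Big(1-\frac\alpha\beta\Big)\Big((\kappa+1)d-\frac12\Big).
\end{equation}

\begin{lemma}[Conditioning on the Spike of $j$]\label{lem:cond}
Let $A_k$ be the event that no neuron of $W$ fires in $(\sigma_k,T_k]$. Then
\[
\mP(A_k^c\cap\cC_k\mid\F_{\sigma_k})\le\kappa|W|\beta\Delta\;\mP(\cC_k\mid\F_{\sigma_k}).
\]
\end{lemma}

\begin{proof}
Condition on $\F_{\sigma_k}$ and measure time from $\sigma_k$. On $A_k^c\cap\cC_k$, neuron $j$ has a candidate at some $t\le\Delta'$ such that $(0,t)$ contains a candidate of $W$, but no candidate of $j$ with mark at most $\alpha$. The expected number of such $t$ is at most
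\[
\int_0^{\Delta'}|W|\beta t\,e^{-\alpha t}\,\beta\,dt
\le\frac{|W|\beta^2\Delta'}{2}\int_0^{\Delta'}e^{-\alpha t}dt
=\frac{|W|\beta^2\Delta'}{2\alpha}\,(1-e^{-\alpha\Delta'}).
\]
The inequality holds because a decreasing density on $[0,\Delta']$ has mean at most $\Delta'/2$. Since $\cC_k$ has probability at least $1-e^{-\alpha\Delta'}$, this settles the second case of \eqref{eq:b}.

If there is no common input, $T_k$ is determined by the candidates of $j$ and its ancestors, so it is independent of the candidates of $W$. These meet $(0,\Delta']$ with probability at most $|W|\beta\Delta$.
\end{proof}

Consider the success probabilities
\[
p_{0,k}=\mP(\cB_k\mid\F_{\tau_k}),\qquad
p_{1,k}=\frac{\mP(\cD_k\mid\F_{\sigma_k})}{\mP(\cC_k\mid\F_{\sigma_k})} .
\]
For $r=0,1$, let $[p_r^-,p_r^+]$ be the smallest deterministic closed interval that almost surely contains every $p_{r,k}$. All intensities lie in $[\alpha,\beta]$, so $0<f(\alpha)\le p_r^\pm\le f(\beta)\le\beta\Delta$.

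\begin{theorem}[Separation of the Three Cases]\label{thm:bias}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item If $j\in\V^i_+$, then $p_1^--p_0^+\ge\delta\Delta-b\beta^2\Delta^2$.
\item If $j\in\V^i_-$, then $p_1^+-p_0^-\le-\delta\Delta+b\beta^2\Delta^2$.
\item If $j\notin\V^i$, then $p_1^--p_0^+\ge-b\beta^2\Delta^2$ and $p_1^+-p_0^-\le b\beta^2\Delta^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $w=w^{j\to i}$ and
\[
\lambda_0=\phi_i(0),\qquad\lambda_1=\phi_i(w),\qquad
\varepsilon_0=\tfrac12d\beta\Delta,\qquad\varepsilon_1=(\kappa+\tfrac12)|W|\beta\Delta .
\]
Lemma~\ref{lem:window} with $T=\tau_k$, $A=\Omega$ and $U=\V^i$ gives, for $r=0$,
\begin{equation}\label{eq:two}
p_r^-\ge f(\lambda_r)-\varepsilon_r(\lambda_r-\alpha)\Delta,\qquad
p_r^+\le f(\lambda_r)+\varepsilon_r(\beta-\lambda_r)\Delta .
\end{equation}
On $A_k$ we have $u_i(T_k)=w$, whether or not $i$ fired in $(\sigma_k,T_k)$. The potential then stays in $\{w,2w,\dots\}$ until the next spike in $W\cup\{i\}$. Apply Lemma~\ref{lem:window} with $T=T_k$, $A=A_k$ and $U=W$, and average given $\F_{\sigma_k}$ and $\cC_k$. By Lemma~\ref{lem:cond}, the average of $\varepsilon$ is at most $\varepsilon_1$. So for $r=1$ the first bound in \eqref{eq:two} holds if $w\ge0$, and the second holds if $w\le0$.

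If $w=0$, then $\lambda_1=\lambda_0$. Hence $p_0^+-p_1^-$ and $p_1^+-p_0^-$ are both at most
\[
\max(\varepsilon_0,\varepsilon_1)(\beta-\alpha)\Delta\le(\kappa+\tfrac12)d\,\beta(\beta-\alpha)\Delta^2\le b\beta^2\Delta^2 .
\]
If $w\ne0$, then $|W|\le d-1$, the difference $\lambda_1-\lambda_0$ has the sign of $w$, and $\delta\le|\lambda_1-\lambda_0|\le\beta-\alpha$. Since $f'\ge\Delta-\beta\Delta^2$ on $[\alpha,\beta]$,
\[
|f(\lambda_1)-f(\lambda_0)|\ge\delta\Delta-\beta(\beta-\alpha)\Delta^2 .
\]
Adding the two errors from \eqref{eq:two} and using $\kappa\ge1$, the total loss from $\delta\Delta$ is at most
\[
\Big(1+\frac d2+\big(\kappa+\tfrac12\big)(d-1)\Big)\beta(\beta-\alpha)\Delta^2\le b\beta^2\Delta^2 .\qedhere
\]
\end{proof}

\section{Consistency of the Classifier}\label{sec:cons}

\subsection{Concentration of the Two Ratios}

For $\gamma\in(0,1)$, the rate functions of \cite{DS} are
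\[
\cI_+(\gamma)=\ln(1+\gamma)-\frac{\gamma}{1+\gamma},\qquad
\cI_-(\gamma)=\ln(1-\gamma)+\frac{\gamma}{1-\gamma}.
\]
They vanish at $0$ and have derivatives $\gamma/(1\pm\gamma)^2$, so $\cI_-\ge\cI_+>0$.

\begin{lemma}[Relative Error]\label{lem:conc}
For $r=0,1$ and $\gamma\in(0,1)$,
\[
\mP\big(\hat\Phi_r\ge(1+\gamma)p_r^+\big)\le e^{-n_r\cI_+(\gamma)},\qquad
\mP\big(\hat\Phi_r\le(1-\gamma)p_r^-\big)\le e^{-n_r\cI_-(\gamma)} .
\]
\end{lemma}

\begin{proof}
Take $r=1$. For $r=0$, replace $(\sigma_k,\cC_k,\cD_k)$ by $(\tau_k,\Omega,\cB_k)$. Let $(x,p)$ be $(\gamma,p_1^+)$ or $(-\gamma,p_1^-)$, and set
\[
Z_m=\prod_{k\le m}(1+x)^{\one_{\cD_k}}\,e^{-xp\one_{\cC_k}} .
\]
The $k$th factor is $1$ outside $\cC_k$. Given $\F_{\sigma_k}$ and $\cC_k$, its mean is $(1+xp_{1,k})e^{-xp}\le(1+xp)e^{-xp}\le1$. So $Z$ is a non-negative supermartingale for $(\F_{\sigma_{m+1}})$, and $\mE Z_{M_1}\le1$. Now
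\[
\ln Z_{M_1}=n_1\big(\ln(1+x)-xp/\hat\Phi_1\big).
\]
On the event to be bounded, $xp/\hat\Phi_1\le x/(1+x)$ for either sign of $x$, so $Z_{M_1}\ge e^{n_1\cI_\pm(\gamma)}$. Apply Markov's inequality.
\end{proof}

\subsection{Bounds on the Misclassification Probability}

\begin{theorem}[Corrected Error Bounds]\label{thm:main}
Let Assumption~\ref{ass} hold, let $K\ge b$, and suppose that
\[
\eta:=\tfrac12\delta\Delta-K\beta^2\Delta^2>0 .
\]
For $\theta\in(0,1)$ put $\gamma_1=\theta\eta/(\beta\Delta)$ and $\gamma_0=(1-\theta)\eta/(\beta\Delta)$. Then, for all $n_0,n_1\ge1$:
\begin{enumerate}
\item \textbf{Excitatory case} $(j\in\V^i_+)$:\quad
$\mP(\hat S\ne1)\le e^{-n_1\cI_-(\gamma_1)}+e^{-n_0\cI_+(\gamma_0)}$.
\item \textbf{Inhibitory case} $(j\in\V^i_-)$:\quad
$\mP(\hat S\ne-1)\le e^{-n_1\cI_+(\gamma_1)}+e^{-n_0\cI_-(\gamma_0)}$.
\item \textbf{Null case} $(j\notin\V^i)$:\quad
$\mP(\hat S\ne0)\le2\big[e^{-n_1\cI_+(\gamma_1)}+e^{-n_0\cI_+(\gamma_0)}\big]$.
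\end{enumerate}
\end{theorem}

\begin{proof}
We have $\gamma_r\in(0,1/2)$, $p_r^\pm\le\beta\Delta$ and $(\gamma_0+\gamma_1)\beta\Delta=\eta$. Lemma~\ref{lem:conc} and a union bound therefore give
\begin{align*}
\mP\big(\hat\Phi_1-\hat\Phi_0\le p_1^--p_0^+-\eta\big)&\le e^{-n_1\cI_-(\gamma_1)}+e^{-n_0\cI_+(\gamma_0)},\\
\mP\big(\hat\Phi_1-\hat\Phi_0\ge p_1^+-p_0^-+\eta\big)&\le e^{-n_1\cI_+(\gamma_1)}+e^{-n_0\cI_-(\gamma_0)}.
\end{align*}
Since $b\beta^2\Delta^2+\eta\le\delta\Delta/2$, Theorem~\ref{thm:bias} shows that an error implies the first event in the excitatory case, the second in the inhibitory case, and one of the two in the null case. In the null case, add the two bounds and use $\cI_-\ge\cI_+$.
\end{proof}

From \eqref{eq:b} we always have $b\le d\beta/\alpha$. So the unmodified classifier is consistent on every network whenever $\Delta<\alpha\delta/(2d\beta^3)$. For comparison, the fixed-grid window of \cite{DGNP} is $\alpha^3\delta/(34d\beta^5)$.

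\subsection{Comparison with the Original Statement}

Theorem~2 of \cite{DS} asserts the three bounds above for $\Delta'=\Delta<\Delta_{max}$ and $K=3d-\frac32$.

\begin{corollary}[Original Constants]\label{cor}
The three bounds hold with $K=3d-\frac32$, for every $\Delta<\Delta_{max}$, in each of these situations:
\begin{enumerate}
\item[(a)] $\Delta'=\min\{1,2\alpha/\beta\}\,\Delta$, and the network is arbitrary;
\item[(b)] $\Delta'=\Delta$, and the pair has no common input;
\item[(c)] $\Delta'=\Delta$, and $\beta\le3\alpha$;
\item[(d)] $\Delta'=\Delta$, $\beta\le5\alpha$ and $d\ge6$.
\end{enumerate}
\end{corollary}

\begin{proof}
The condition $\Delta<\Delta_{max}$ gives $\eta>0$. In (a) and (b), $\kappa=1$ and $b\le2d-\frac12$. In (c), $b\le(5d-1)/3$. In (d), $b\le(14d-2)/5$. Each bound is at most $3d-\frac32$.
\end{proof}

In the same situations, dividing Theorem~\ref{thm:bias} by $\delta\Delta$ and averaging yields the bias bounds of \cite[Theorem~1]{DS}. The null constant improves from $3d+\frac12$ to $3d-\frac32$, which is the value that the margin $\eta$ in \cite{DS} requires. Case (b) covers the Poisson-driven networks of \cite[Section~7]{DS}, and case (c) covers the worked example there ($\alpha=20$, $\beta=30$). Case (a) costs recording time when $\beta>2\alpha$, because the events $\cC_k$ become rarer.

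\section{A Counterexample to the Original Statement}\label{sec:counter}

Take three neurons $i,h,j$, all started at potential $0$. The only non-zero weights are
\[
w^{i\to h}=1,\qquad w^{h\to i}=-1,\qquad w^{h\to j}=1,
\]
and the rate functions are
\[
\phi_i(u)=\begin{cases}\alpha,&u<0,\\1,&u\ge0,\end{cases}
\qquad
\phi_h(u)=\phi_j(u)=\begin{cases}\alpha,&u\le0,\\1,&u>0.\end{cases}
\]
Assumption~\ref{ass} holds with $\beta=d=1$ and $\delta=1-\alpha$, so $\Delta_{max}=(1-\alpha)/7$. There is no synapse from $j$ to $i$. However, a spike of $j$ soon after a spike of $i$ is usually caused by $h$, which has also inhibited $i$.

\begin{theorem}[Inconsistency]\label{thm:counter}
In this network, let $\Delta'=\Delta$ and $40\alpha\le\Delta\le1/7$. Then, almost surely, $\hat S=-1$ for all sufficiently large $n_0$ and $n_1$.
\end{theorem}

For example, $\alpha=1/400$ and $\Delta=1/10<\Delta_{max}$ give $\mP(\hat S\ne0)\to1$. Theorem~2 of \cite{DS} claims that this probability tends to $0$.

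\begin{proof}
After the first spike of $i$, call the network \emph{on} if the latest spike among $i$ and $h$ belongs to $i$, and \emph{off} otherwise. Both $i$ and $h$ have rate $1$ when it is on and rate $\alpha$ when it is off. Call $j$ \emph{active} if $u_j>0$. A spike of $h$ makes $j$ active, and $j$ then has rate $1$ until it fires. These two labels form an irreducible four-state Markov chain. Let $\pi$ be its stationary law.

\medskip\noindent\textbf{Few trials start with $j$ active.}
We have $\pi(\mathrm{on})=\alpha/(1+\alpha)$. Balancing the flows into and out of the active states, and then of the state (on, active), gives
\[
\pi(\mathrm{active})\le\pi(\mathrm{on})+\alpha\pi(\mathrm{off})\le2\alpha,\qquad
2\pi(\mathrm{on,active})=\alpha\pi(\mathrm{off,active})\le2\alpha^2 .
\]
By the ergodic theorem for finite chains, spikes of $i$ with $j$ active occur at long-run rate
\[
\pi(\mathrm{on,active})+\alpha\pi(\mathrm{off,active})\le3\alpha^2 .
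\]
A trial lasts at most $2\Delta$. Hence a spike of $i$ that ends an off period longer than $2\Delta$ starts an interaction trial. Off periods are exponential with rate $\alpha$, so such spikes occur at long-run rate $\alpha e^{-2\alpha\Delta}/(1+\alpha)\ge3\alpha/4$. The indices $k$ with $j$ active at $\sigma_k$ therefore have upper density at most $4\alpha$, almost surely.

\medskip\noindent\textbf{One trial.}
The network is on at $\sigma_k$. The wait for the next spike of $h$, and the further wait for a spike of $j$, are independent exponentials of rate $1$. So
\begin{equation}\label{eq:C}
\mP(\cC_k\mid\F_{\sigma_k})\ge\tfrac12e^{-\Delta}\Delta^2\ge\tfrac37\Delta^2 .
\end{equation}
We also have
\begin{equation}\label{eq:D}
\mP(\cD_k\mid\F_{\sigma_k})\le
\begin{cases}\Delta^2&\text{if $j$ is active at $\sigma_k$},\\ 2\alpha\Delta^2&\text{otherwise}.\end{cases}
\end{equation}
The first bound holds because all rates are at most $1$. For the second, split $\cD_k$ according to whether $h$ fires in $(\sigma_k,T_k)$. If it does not, the spike at $T_k$ has mark at most $\alpha$, and this part has probability at most $\alpha\Delta\cdot\Delta$. If it does, the next spike of $i$ after that of $h$ has mark at most $\alpha$. Then $h$ and $j$ have candidates in $(\sigma_k,\sigma_k+\Delta]$, and $i$ has one with mark at most $\alpha$ in $(\sigma_k,\sigma_k+2\Delta]$. By independence, this part has probability at most $2\alpha\Delta^3\le\alpha\Delta^2$.

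Finally, $\cB_k$ occurs if $i$ fires within the window and before $h$. Thus
\[
p_{0,k}\ge\tfrac12(1-e^{-2\Delta})\ge\Delta-\Delta^2\ge\tfrac67\Delta .
\]

\medskip\noindent\textbf{The limit.}
Apply the strong law for bounded martingale differences to the indicators of $\cB_k$, $\cC_k$ and $\cD_k$. Almost surely,
\[
\limsup_{n_1\to\infty}\hat\Phi_1\le\frac{4\alpha\Delta^2+2\alpha\Delta^2}{3\Delta^2/7}=14\alpha,
\qquad
\liminf_{n_0\to\infty}\hat\Phi_0\ge\frac67\Delta .
\]
Since $\alpha\le\Delta/40$ and $\delta\le1$, we get $\limsup\hat{\mathcal G}\le\frac{14}{40}-\frac67<-\frac12$.
\end{proof}

\begin{remark}[Optimal Order in $\alpha$]
In this network with $\Delta'=\Delta$, we have $b=(1-\alpha^2)/(2\alpha)$. Theorem~\ref{thm:main} gives consistency for all $\Delta<\alpha/(1+\alpha)$, while Theorem~\ref{thm:counter} gives inconsistency at $\Delta=40\alpha$ whenever $\alpha\le1/280$. So the range of windows in Theorem~\ref{thm:main} cannot in general be enlarged by a factor of $41$.
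\end{remark}

\begin{remark}[The Excitatory Bound Also Fails]
Modify the network by setting $w^{j\to i}=1$, $w^{h\to i}=-L$ and $\phi_i(u)=2$ for $u>0$. Now $\beta=d=2$ and $\Delta_{max}=(1-\alpha)/52$.

First let $L=\infty$, so that an inhibited $i$ stays inhibited until it fires. The four-state chain is unchanged, and $u_i=0$ in the state (on, active). Discard the candidates of $h$ and $j$ with mark above $1$, which are never accepted. The proof above then applies with the bounds in \eqref{eq:D} doubled, so $\limsup\hat\Phi_1\le28\alpha$. For $\alpha=10^{-4}$ and $\Delta=10^{-2}$ this gives $\mP(\hat S=-1)\to1$.

The process with integer $L$ has the same spikes until the $L$th spike of $j$. For fixed $n_0,n_1$, its error probability thus converges, as $L\to\infty$, to the one for $L=\infty$. The printed bound does not depend on $L$, so it fails for suitable finite $n_0,n_1,L$.
\end{remark}

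\section{Conclusions}\label{sec:end}

The error bounds for the spike-triggered classifier follow from two Poisson counts and one supermartingale. The reset fixes the state of the target neuron, but it does not remove the information that a spike of $j$ carries about common inputs. For this reason the window in which one waits for $j$ must in general scale with $\alpha/\beta$. Once it does, the response window and all the constants of \cite{DS} can be kept.

Our examples refute the printed null and excitatory bounds. We have not determined whether the printed inhibitory bound, taken alone, holds beyond the situations covered by Theorem~\ref{thm:main}.

\begin{thebibliography}{9}
\bibitem{F} D. Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.} 1 (1973), 910--925.
\end{thebibliography}

\end{document}
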